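\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\niid}{n_{\mathrm{iid}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\coloneqq}
\newcommand{\E}{\mathrm{e}}

\title[The price of learning from contractive Markov chains]{The price of learning from Wasserstein-contractive Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
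\subjclass[2020]{68Q32, 60J05, 68W40}
\keywords{Learnability, Markov chain, Sample complexity, Sample compression, Wasserstein distance}

\begin{document}

\begin{abstract}
For Lipschitz losses, the known generalization bounds for Markov chains that contract in the $\mathrm{L}^1$-Wasserstein distance have the same form as those for i.i.d.\ samples. We ask whether the optimal sample complexities in the two models are also comparable, and show that they are not. There is a Lipschitz learning problem that can be learned from $O(\eps^{-2}\ln(1/\eps))$ independent observations, but is not learnable from contractive chains, however strong the contraction. We then determine the largest possible gap when the hypothesis class and the state space have covering numbers at most $\NN$. For contraction factor $\E^{-\gamma}$, and with a factor of two allowed in accuracy and confidence, the worst-case ratio of the two sample complexities is $1+\gamma^{-1}\ln(\eps^{-1}\ln\NN)$, up to universal constants.
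\end{abstract}

\maketitle

\section{Introduction}

A learning problem consists of a space $\sfZ$ of observations, a hypothesis class $\HH$, and a loss $\ell_h\colon\sfZ\to[0,1]$ for each $h\in\HH$. In supervised learning, $z=(x,y)$ and $\ell_h(z)=\ell(h(x),y)$. For a probability measure $\pi$ on $\sfZ$, put $\er_\pi(h)\df\int\ell_h\,\mathrm{d}\pi$ and $\opt_\pi\df\inf_{h\in\HH}\er_\pi(h)$. Given $\eps,\delta\in(0,1)$, we look for a possibly randomized algorithm $\mathcal{A}\colon\sfZ^n\to\HH$ such that
\begin{equation}\label{eq:pac}
\Prob\bigl(\er_\pi(\mathcal{A}(Z_0,\dots,Z_{n-1}))>\opt_\pi+\eps\bigr)\le\delta .
\end{equation}
Classically, the observations are independent with unknown law $\pi$. Little changes if they form a Markov chain that converges to $\pi$ in total variation at a known uniform rate. One keeps every $k$-th observation, for $k$ large, and runs any algorithm designed for independent data.

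Sandri\'c and \v{S}ebek \cite{SS} replaced convergence in total variation by contraction in the Wasserstein distance, which admits non-irreducible chains. In exchange, they required the loss to be Lipschitz. They bounded the sample complexity of approximate sample error minimization in terms of the metric entropy of $\HH$. Their bound has the order known under the Doeblin condition, and they inferred that irreducibility has no influence on the order of the sample size.

This is a comparison of two upper bounds. Both may be far from the truth, because a problem can be learnable even though its sample errors do not converge uniformly \cite{SSSS}. In this article we compare the sample complexities themselves. \emph{Is every Lipschitz problem that is learnable from independent data also learnable from contractive chains, and how many more observations can it need?}

\subsection*{Main results}
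We use the model of \cite{SS}, with the constants normalized and without assuming that $\HH$ is totally bounded.

\begin{description}
\item[(A1)] $(\sfZ,\rho)$ is a complete separable metric space and $\rho\le1$.
\item[(A2)] $\HH$ is countable, and every $\ell_h\colon\sfZ\to[0,1]$ is $1$-Lipschitz.
\end{description}

\noindent All problems below satisfy (A1) and (A2). Countability only serves to avoid questions of measurability; a totally bounded class can be replaced by a countable dense subclass. Let $\mathscr{W}$ be the $\mathrm{L}^1$-Wasserstein distance associated with $\rho$, and fix $\eta\in(0,1)$. The data come from a Markov chain $\{Z_n\}_{n\ge0}$ whose transition kernel $\PP$ is unknown but satisfies

\begin{description}
\item[(A3)] $\mathscr{W}(\PP(z,\cdot),\PP(z',\cdot))\le(1-\eta)\rho(z,z')$ for all $z,z'\in\sfZ$.
\end{description}

\noindent Put $\gamma\df-\ln(1-\eta)$. By the Banach fixed point theorem (see, e.g., \cite[Section 2]{San}), such a kernel has a unique invariant probability measure $\pi$, and
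\begin{equation}\label{eq:erg}
\mathscr{W}(\PP^k(z,\cdot),\pi)\le\E^{-\gamma k}\qquad\forall\,z\in\sfZ,\ k\ge0.
\end{equation}

Let $n_\eta(\eps,\delta)$ be the least $n\ge1$ for which some algorithm satisfies \eqref{eq:pac} for all kernels with (A3) and all initial distributions. Let $\niid(\eps,\delta)$ be the corresponding number for i.i.d.\ samples from an arbitrary $\pi$. Either number may be infinite. The i.i.d.\ model corresponds to the endpoint $\eta=1$, and $\niid\le n_\eta$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{theorem}\label{TM1}
\textup{(i)} There is a problem such that
\begin{equation}\label{eq:iid}
\niid(\eps,\delta)\le\frac{C}{\eps^2}\ln\frac1{\eps\delta}\qquad\forall\,\eps,\delta\in(0,1/2],
\end{equation}
while $n_\eta(1/4,1/2)=\infty$ for every $\eta\in(0,1)$.

\textup{(ii)} For every sequence $\{m_k\}_{k\ge1}\subseteq\N$ there is a problem with $\sfZ$ compact and $\{\ell_h\}_{h\in\HH}$ totally bounded in the sup-metric, such that \eqref{eq:iid} holds, while $n_\eta(2^{-k-2},1/2)>m_k$ whenever $\eta\le k/(k+1)$.
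\end{theorem}

\noindent Thus, even with the total boundedness assumed in \cite{SS}, the i.i.d.\ sample complexity gives no control over $n_\eta$. The lower bounds already hold for stationary chains of the form $Z_n=(X_n,f(X_n))$, where the input chain $\{X_n\}_{n\ge0}$ is known to the learner.

The next result shows that control is restored once a weak dependence on covering numbers is allowed. Equip $\HH$ and $\sfZ$ with the pseudometrics
$$\rho_\HH(h,h')\df\sup_{z\in\sfZ}|\ell_h(z)-\ell_{h'}(z)|,\qquad\rho_\ell(z,z')\df\sup_{h\in\HH}|\ell_h(z)-\ell_h(z')|\le\rho(z,z').$$
Let $\NN(r,\HH)$ and $\NN(r,\sfZ)$ be the least numbers of closed balls of radius $r$, in these pseudometrics, that cover the two spaces. Discretizing the losses of the hypotheses in an $r/3$-net gives $\NN(r,\sfZ)\le\lceil3/r\rceil^{\NN(r/3,\HH)}$. Hence both numbers are finite in the setting of \cite{SS}.

\begin{theorem}\label{TM2}
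Let $\eps,\delta\in(0,1/2)$, and suppose that $m\df\niid(\eps,\delta)$ and $\NN(\eps/4,\sfZ)$ are finite. Then
$$n_\eta(2\eps,2\delta)\le1+m\left\lceil\frac1\gamma\ln\frac{4m\bigl(1+\ln\NN(\eps/4,\sfZ)\bigr)}{\eps\delta}\right\rceil .$$
\end{theorem}

\noindent For example, if $\sfZ$ lies in a $d$-dimensional normed space, the number of observations grows by a factor $O(1+\gamma^{-1}\ln(md/(\eps\delta)))$.

The iterated logarithm of the covering number is the correct order. Define
$$\mathsf{R}(\eps,\eta,\NN)\df\sup\frac{n_\eta(2\eps,1/4)}{\niid(\eps,1/8)},$$
where the supremum is over all problems with $\NN(\eps/4,\HH)\le\NN$ and $\NN(\eps/4,\sfZ)\le\NN$.

\begin{theorem}\label{TM3}
For all $\eps\in(0,1/18]$, $\eta\in(0,1)$ and $\NN\ge4$,
$$c\left(1+\frac{\ln(1/\eps)+\ln\ln\NN}{\gamma}\right)\le\mathsf{R}(\eps,\eta,\NN)\le C\left(1+\frac{\ln(1/\eps)+\ln\ln\NN}{\gamma}\right).$$
\end{theorem}

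The main step in Theorems \ref{TM1} and \ref{TM3} is a finite construction, Lemma \ref{LM:main}. There, the hypotheses that fit a given observation form a ball, and intersecting balls behave like subtrees of a tree. Whenever a family of balls has a common point, two of them suffice to name such a point. This yields a sample compression scheme, and hence \eqref{eq:iid}. On the other hand, a contractive chain may depend on its remote past at almost no cost in the metric $\rho$. It uses this freedom to reveal only a decreasing sequence of sets containing the unknown hypothesis, the last of which is still too large to predict a fresh observation.

Let us note the scope of these results. They concern guarantees that are uniform over the kernels satisfying (A3). Each chain in our examples is by itself uniformly ergodic in total variation, but (A3) gives no bound on the rate. The loss is built for the purpose, and the lower bound in Theorem \ref{TM3} is attained by problems with bounded $\niid(\eps,1/8)$. We do not know whether Theorem \ref{TM3} remains true if only $\NN(\eps/4,\HH)$ is restricted.

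\subsection{Literature review}
The closest works are \cite{SS} and its sequel \cite{San}, which replaces covering numbers by Rademacher complexities for contractive iterated random functions. Both proceed through uniform convergence. Comparison with an independent sample goes back at least to \cite{Yu} for $\beta$-mixing sequences. Its Wasserstein counterpart is the $\tau$-coupling of Dedecker and Prieur \cite{DP}, of which \eqref{eq:thin} below is a simple form. That inequality transfers uniform convergence from i.i.d.\ samples to thinned contractive chains, so the problem in Theorem \ref{TM1}(i) necessarily lacks uniform convergence.

Several other routes to learnability are known to survive weak dependence measured in total variation. These include stability \cite{MR}, online-to-batch conversion \cite{AD}, and, under Dobrushin's condition, sample compression \cite{DDDJ}. Theorem \ref{TM1} shows that sample compression does not survive Wasserstein contraction, even for Lipschitz losses.

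A thinned contractive chain can also be viewed as an adaptively perturbed i.i.d.\ sample. Blanc and Valiant \cite{BV} proved that adaptive and oblivious corruptions are equivalent up to a factor polynomial in the sample size and in $\ln|\sfZ|$. Lechner, Bie and Kamath \cite{LBK} separated the two on an infinite domain, for distribution learning against an adversary who adds a fixed fraction of arbitrary points. Assumption (A3) allows no such corruption. To our knowledge, neither the separation in Theorem \ref{TM1} nor the rate in Theorem \ref{TM3} has appeared before.

We borrow the following tools. Lemma \ref{LM:comp} is the compression argument of Littlestone and Warmuth \cite{LW}; see \cite{DMY} for approximate compression with general losses. The rounding in Theorem \ref{TM2} is the random partition of Calinescu, Karloff and Rabani \cite{CKR}. Our nested partitions are related to Otto's groups without short coset cycles \cite{Otto}. We exclude cycles according to their cost rather than their length, which keeps the construction doubly exponential in size. Reducing a free matrix group modulo an integer to remove cycles is due to Margulis \cite{Mar}, and our choice of the modulus follows Bou-Rabee \cite{BR}.

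\section{Proof of the main results}

\subsection*{Proof of Theorem \ref{TM1}}
Call a problem \emph{compressible} if, for every $K\in\N$, one can attach to each $(z,z')\in\sfZ^2$ a list $\mathscr{C}_K(z,z')$ of $K^2+1$ hypotheses, not necessarily distinct, with the following property. For all $m\ge1$, $z_1,\dots,z_m\in\sfZ$ and $h\in\HH$, one of the lists $\mathscr{C}_K(z_r,z_s)$, $1\le r,s\le m$, contains an $h'$ such that
\begin{equation}\label{eq:comp}
\ell_{h'}(z_j)\le\ell_h(z_j)+1/K\qquad\forall\,j\le m.
\end{equation}

\begin{lemma}\label{LM:comp}
A compressible problem with countable $\sfZ$ satisfies \eqref{eq:iid}.
\end{lemma}

\begin{proof}
Let $K\df\lceil4/\eps\rceil$. Given $m$ independent observations, minimize the sample error over the entries of the $m^2$ lists. Fix $h$ with $\er_\pi(h)\le\opt_\pi+\eps/4$. Each entry depends on at most two observations. Condition on these and apply Hoeffding's inequality to the others, and apply it also to $h$. Outside an event of probability at most
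$$\bigl(m^2(K^2+1)+1\bigr)\E^{-m\eps^2/32},$$
the true error of every entry exceeds its sample error by at most $\eps/8+2/m$, and the sample error of $h$ is at most $\er_\pi(h)+\eps/8$. By \eqref{eq:comp}, the output then has error at most $\opt_\pi+3\eps/4+2/m$. It suffices to take $m=\lceil C\eps^{-2}\ln(1/(\eps\delta))\rceil$.
\end{proof}

\begin{lemma}\label{LM:main}
There is a universal constant $C_0$ such that, for all integers $\lambda\ge2$ and $n\ge1$, there is a problem with finite $\sfZ$ and $\HH$ and losses in $[0,1/2]$ satisfying:
\begin{itemize}
\item[(a)] $\ln\ln\max\{|\sfZ|,|\HH|\}\le C_0\,n\ln\lambda$;
\item[(b)] the problem is compressible;
\item[(c)] $n_\eta(1/4,1/2)>n/(3\tau)$ whenever $\tau\in(0,1]$ and $\eta\le\tau(1-1/\lambda)$.
\end{itemize}
\end{lemma}

We first deduce the theorem. For (i) put $\alpha_k\df1$ and $m_k\df k$, and for (ii) put $\alpha_k\df2^{-k}$. Let $(\sfZ_k,\rho_k,\HH_k,\ell^k)$ be the problem of Lemma \ref{LM:main} with $\lambda=k+1$ and $n=3m_k$. Let $\HH$ be the disjoint union of the $\HH_k$, and let $\sfZ$ be the disjoint union of the $\sfZ_k$ and one further point $o$. Put $\rho\df\alpha_k\rho_k$ on $\sfZ_k$. For $z\in\sfZ_k$ and $z'\in\sfZ_l$, $l\ne k$, put $\rho(z,z')\df\max\{\alpha_k,\alpha_l\}$ and $\rho(z,o)\df\alpha_k$. For $h\in\HH_k$, let
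$$\ell_h\df\tfrac12-\alpha_k\bigl(\tfrac12-\ell^k_h\bigr)\ \text{ on }\sfZ_k,\qquad\ell_h\df\tfrac12\ \text{ elsewhere}.$$
Then (A1) and (A2) hold. In case (ii), $\sfZ$ is compact and $\HH$ is totally bounded, because the pieces are finite and $\alpha_k\to0$.

This problem is compressible. Use the lists of the $k$-th problem for pairs in $\sfZ_k^2$, and arbitrary lists for the remaining pairs. If $h\in\HH_k$, then \eqref{eq:comp} is automatic for $z_j\notin\sfZ_k$, and we apply (b) to the other observations, if there are any. Lemma \ref{LM:comp} gives \eqref{eq:iid}.

Sending $\sfZ\setminus\sfZ_k$ to one point of $\sfZ_k$ defines a $1$-Lipschitz retraction onto $\sfZ_k$. By composition, every kernel on $\sfZ_k$ satisfying (A3) extends to such a kernel on $\sfZ$. On $\sfZ_k$, a hypothesis outside $\HH_k$ is no better than any hypothesis in $\HH_k$. Hence (c), with $\tau=1$, gives $n_\eta(\alpha_k/4,1/2)>m_k$ whenever $\eta\le k/(k+1)$. Both assertions follow. \qed

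\subsection*{Proof of Lemma \ref{LM:main}}
We proceed in five steps.

\medskip\noindent\textit{Step 1: Words, blocks and routes.}
Put $M\df61n$ and $N\df20M^2$, and consider finite words in the letters $1,\dots,N$. For distinct words, let $\sigma(w,w')\df\lambda^{-s}$, where $s$ is the length of their longest common suffix, and let $\sigma(w,w)\df0$. This is an ultrametric. A word is \emph{simple} if it is nonempty and has no repeated letter. If $a$ is a letter and $aw$, $aw'$ are simple, then
\begin{equation}\label{eq:erase}
\sigma(aw,aw')=\sigma(w,w').
\end{equation}
Indeed, neither of $aw$ and $aw'$ can be a proper suffix of the other, since $a$ would then be repeated.

A \emph{tower} is a sequence of finite sets $V_0,V_1,\dots$ with $|V_0|=N$ and the following structure for each $t\ge1$. There is a map $p\colon V_t\to V_{t-1}$, and for every letter $a$ there is a partition of $V_t$ into \emph{blocks of type $a$}, each of which is mapped by $p$ bijectively onto $V_{t-1}$. For $u\in V_t$ and words of length at most $t$, define recursively
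$$[u]_\emptyset\df V_t,\qquad[u]_{aw}\df\{v\text{ in the block of type $a$ containing }u\colon p(v)\in[p(u)]_w\}.$$
The sets $[u]_w$ are the \emph{$w$-classes}. They partition $V_t$ into sets of size $|V_{t-|w|}|$, and $[u]_{w'}\subseteq[u]_w$ whenever $w$ is a prefix of $w'$.

A \emph{route} in $V_t$ from $u_0$ to $u_k$ is a sequence $(u_0,w_1,u_1,\dots,w_k,u_k)$, $k\ge0$, where each $w_j$ is simple, $|w_j|\le t$ and $u_j\in[u_{j-1}]_{w_j}$. It is \emph{light} if $\sum_{j=1}^{k-1}\sigma(w_j,w_{j+1})<1$. Initial segments and reversals of light routes are light. In $V_0$, only routes with $k=0$ exist.

For $t\ge1$, consider the bipartite graph in which every point of $V_t$ is joined to the $N$ blocks containing it. The $j$-th step of a route \emph{uses} the block that contains $u_{j-1}$ and $u_j$ and whose type is the first letter of $w_j$. In this way a route traces a walk in the graph. Let $U(v)$ be the set of points that can be reached from $v$ by two light routes in succession. Let $T(v)$ be the subgraph formed by all edges incident to points of $U(v)$. It is connected. By Lemma \ref{LM:tower} in the Appendix, we can fix a tower such that, for all $t\ge1$,
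\begin{equation}\label{eq:tower}
T(v)\text{ is a tree for every }v\in V_t,\qquad\text{and}\qquad|V_t|\le N^{(100\lambda)^t}.
\end{equation}

For a point $u$ and a block $Q$ of a tree $T(v^*)$, the \emph{gate} of $u$ in $Q$ is the neighbor of $Q$ on the path from $Q$ to $u$.

\begin{lemma}\label{LM:gate}
Let $t\ge1$ and $v^*\in V_t$, and let $Q$ be a block of type $a$. Consider a light route from $u$ to a point $v\in Q$, all of whose points lie in $U(v^*)$. Its steps that use $Q$ form a light route from the gate of $u$ in $Q$ to $v$. If none of their words is the single letter $a$, then applying $p$ and erasing the first letters turns this into a light route in $V_{t-1}$.
\end{lemma}

\begin{proof}
Removing the vertex $Q$ splits $T(v^*)$ into components, each containing exactly one neighbor of $Q$. Extend the walk of the route by the edge from $v$ to $Q$. This walk first enters $Q$ from the gate of $u$, and each later entry is from the point through which it last left $Q$. So the steps that use $Q$ fit together into a route from the gate to $v$. It is light by the triangle inequality for $\sigma$. The last assertion follows from \eqref{eq:erase} and the definition of the classes.
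\end{proof}

For a letter $i$, let $U_i(u)$ be the set of endpoints of those light routes from $u$ in which every word ends in $i$.

\begin{lemma}\label{LM:sparse}
Let $u\in V_t$, and let $w$ be a word of length at most $t$ that does not contain $i$. Then $U_i(u)$ contains at most a fraction $1/N$ of each $w$-class.
\end{lemma}

\begin{proof}
Appending letters other than $i$ refines the partition, so we may assume $|w|=t$. The classes then have $N$ points, and we show by induction on $t$ that each contains at most one point of $U_i(u)$. For $t=0$ we have $U_i(u)=\{u\}$. Let $t\ge1$ and $w=aw'$. A $w$-class lies in a block $Q$ of type $a$, and $p$ maps it bijectively onto a $w'$-class. Suppose that $Q$ meets $U_i(u)$, and let $y$ be the gate of $u$ in $Q$, taken in $T(u)$. Since $a\ne i$, Lemma \ref{LM:gate} gives $p(U_i(u)\cap Q)\subseteq U_i(p(y))$. The induction hypothesis now applies.
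\end{proof}

\noindent\textit{Step 2: Two sets name a common point.}
A \emph{star} in $V_t$ with center $u$ is a pair $(B,u)$, $u\in B\subseteq V_t$, such that each point of $B$ is reached from $u$ by a light route whose classes $[u_j]_{w_j}$ are all contained in $B$. Let $(B,u)$ be a star, $t\ge1$ and $v^*\in B$. Then $B\subseteq U(v^*)$, and the following hold in $T(v^*)$.
\begin{itemize}
\item[(S1)] Every point on the path between two points of $B$ belongs to $B$. Indeed, the two points are joined through $u$ by a walk whose points all lie in $B$.
\item[(S2)] If a block $Q$ meets $B$, then the gate $y$ of $u$ in $Q$ belongs to $B$. Moreover, either $Q\subseteq B$, or $(B\cap Q,y)$ is a star in $V_{t-1}$, where $Q$ is identified with $V_{t-1}$ through $p$. This follows from (S1) and Lemma \ref{LM:gate}, because a step that uses $Q$ and has a one-letter word has class $Q$.
\end{itemize}

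\begin{lemma}\label{LM:two}
For every $t\ge0$ there is a map $\kappa_t$ from ordered pairs of stars in $V_t$ to $V_t$ with the following property. Let $\{(B_j,u_j)\}_{j\in J}$ be a nonempty finite family of stars with $I\df\bigcap_{j\in J}B_j\ne\emptyset$. Then either all centers belong to $I$, or there are $r,s\in J$ such that
$$u_r\notin B_s\qquad\text{and}\qquad\kappa_t\bigl((B_r,u_r),(B_s,u_s)\bigr)\in I.$$
\end{lemma}

\begin{proof}
We use induction on $t$. Stars in $V_0$ are singletons, so the first alternative always holds and $\kappa_0$ is arbitrary.

Let $t\ge1$, and let $(B,u)$ and $(B',u')$ be stars with $B\cap B'\ne\emptyset$ and $u\notin B'$. For any $v^*\in B\cap B'$, two light routes lead from $u$ through $v^*$ to $u'$, and their walk lies in both $T(u)$ and $T(v^*)$. So the path from $u$ to $u'$ is the same in these two trees, and it does not depend on $v^*$. Let $y'$ be its first point in $B'$, and let $y,Q$ be the two vertices preceding $y'$. Define
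$$\kappa_t\bigl((B,u),(B',u')\bigr)\df\begin{cases}y'&\text{if }Q\subseteq B,\\ \kappa_{t-1}\bigl((B\cap Q,y),(B'\cap Q,y')\bigr)&\text{otherwise},\end{cases}$$
again identifying $Q$ with $V_{t-1}$. In all cases not covered by this recipe, the value of $\kappa_t$ is arbitrary.

Now take a family as in the statement, fix $v^*\in I$, and work in $T(v^*)$. Suppose that $u_{j_0}\notin I$. Let $Q$ be the block that precedes the first point of $I$ on the path from $u_{j_0}$ to $v^*$. Let $y_j$ be the gate of $u_j$ in $Q$. Then $Q$ meets $I$ and $y_{j_0}\notin I$, and (S2) gives $y_j\in B_j$ for all $j$.

We make one observation. Suppose that $y_r\notin B_s$. Then $y_r\ne y_s$, so the path from $u_r$ to $u_s$ passes through $y_r,Q,y_s$. By (S1), none of its points up to $y_r$ belongs to $B_s$. Hence $u_r\notin B_s$, and $(y_r,Q,y_s)$ is the triple $(y,Q,y')$ in the definition of $\kappa_t((B_r,u_r),(B_s,u_s))$.

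Let $J'\df\{j\in J\colon Q\not\subseteq B_j\}$. This set is nonempty, since $y_{j_0}\notin I$. By (S2), the pairs $(B_j\cap Q,y_j)$, $j\in J'$, are stars in $V_{t-1}$, and their intersection is $I\cap Q\neq\emptyset$.

\smallskip\noindent\textit{Case 1}: $y_j\notin I$ for some $j\in J'$. By induction, there are $r,s\in J'$ with $y_r\notin B_s$ and $\kappa_{t-1}((B_r\cap Q,y_r),(B_s\cap Q,y_s))\in I$. Since $Q\not\subseteq B_r$, the observation shows that this point is $\kappa_t((B_r,u_r),(B_s,u_s))$, and that $u_r\notin B_s$.

\smallskip\noindent\textit{Case 2}: $y_j\in I$ for all $j\in J'$. Then $r\df j_0\notin J'$, that is, $Q\subseteq B_r$. Choose $s$ with $y_r\notin B_s$. Then $s\in J'$, and the observation gives $u_r\notin B_s$ and $\kappa_t((B_r,u_r),(B_s,u_s))=y_s\in I$.
\end{proof}

\noindent\textit{Step 3: The learning problem.}
Let $V\df V_M$. The \emph{cost from a word $x$} of a route in $V$ is
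$$\sigma(x,w_1)+\sum_{j=1}^{k-1}\sigma(w_j,w_{j+1}),$$
and it is $0$ if $k=0$. Costs are integer multiples of $\lambda^{-M}$. Let $d_x(u,v)$ be the minimum of $1$ and the costs from $x$ of all routes from $u$ to $v$. Then $d_x(v,v)=0$, and
\begin{align}
|d_x(u,v)-d_{x'}(u,v)|&\le\sigma(x,x'),\label{eq:d1}\\
d_w(u,v)&=d_w(u',v)\qquad\text{if $w$ is simple, $|w|\le M$ and }u'\in[u]_w.\label{eq:d2}
\end{align}
The first relation is the triangle inequality. The second holds because prefixing a step with word $w$ does not change the cost from $w$.

Let $\sfX$ be the set of words of length $M$, and define
$$\sfZ\df\sfX\times V,\qquad\HH\df V,\qquad\ell_v(x,u)\df\tfrac12d_x(u,v).$$
For distinct $z=(x,u)$ and $z'=(x',u')$, put
$$\rho(z,z')\df\max\{\sigma(x,x'),\,\rho_\ell(z,z'),\,\lambda^{-M}\}.$$
Then (A1) and (A2) hold. By \eqref{eq:tower}, $|\HH|\le|\sfZ|\le N^{M+(100\lambda)^M}$, which proves (a).

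For $z=(x,u)$ and $\theta\in[0,1)$, the ball $B(z,\theta)\df\{v\colon d_x(u,v)\le\theta\}$ is a star with center $u$. Indeed, a route of cost at most $\theta$ is light, and every point of its $j$-th class is the endpoint of a route from $u$ with words $w_1,\dots,w_j$. Let $\mathscr{C}_K(z,z')$ consist of $u$ and the points $\kappa_M(B(z,i/K),B(z',j/K))$, $0\le i,j<K$.

Given $z_1,\dots,z_m\in\sfZ$ and $v\in V$, round $2\ell_v(z_j)$ up to a multiple $\theta_j$ of $1/K$. If $\theta_j=1$, then \eqref{eq:comp} holds at $z_j$ for every $h'$. The balls $B(z_j,\theta_j)$ with $\theta_j<1$ all contain $v$. If there are any such balls, Lemma \ref{LM:two} shows that one of the lists contains a common point of them. This proves (b).

\medskip\noindent\textit{Step 4: The chains.}
Fix a linear order on $V$, and call $N/(20n)$ of the letters \emph{resets}. Let $v\in V$ and $x\in\sfX$. If $x$ contains a reset, and the suffix of $x$ beginning at its last reset is simple, denote this suffix by $w(x)$ and put $f_v(x)\df\min\,[v]_{w(x)}$. Otherwise put $w(x)\df x$ and $f_v(x)\df v$. In both cases $w(x)$ is a suffix of $x$ and, by \eqref{eq:d2},
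\begin{equation}\label{eq:f}
d_{w(x)}(f_v(x),\cdot)=d_{w(x)}(v,\cdot).
\end{equation}

We claim that $\Phi_v(x)\df(x,f_v(x))$ is $1$-Lipschitz from $(\sfX,\sigma)$ to $(\sfZ,\rho)$. Let $x\ne x'$ have longest common suffix of length $s<M$. It suffices to show that $\rho_\ell(\Phi_v(x),\Phi_v(x'))\le\lambda^{-s}$. If the common suffix contains a reset, then $f_v(x)=f_v(x')$, and we use \eqref{eq:d1}. Otherwise $w(x)$ and $w(x')$ both have length at least $s+1$, and \eqref{eq:d1} and \eqref{eq:f} give
\begin{align*}
2\rho_\ell(\Phi_v(x),\Phi_v(x'))&\le\sigma(x,w(x))+\sigma(w(x),w(x'))+\sigma(w(x'),x')\\
&\le\lambda^{-s-1}+\lambda^{-s}+\lambda^{-s-1}\le2\lambda^{-s}.
\end{align*}
This proves the claim.

Let $\PP_v$ be the kernel that draws a uniform letter $a$ and moves from $(x_1\cdots x_M,u)$ to $\Phi_v(x_2\cdots x_Ma)$. For each $a$, this map is $\lambda^{-1}$-Lipschitz. Therefore the lazy kernel $(1-\tau)\mathrm{Id}+\tau\PP_v$ satisfies (A3) for $\eta\le\tau(1-1/\lambda)$. Its invariant measure $\pi_v$ is the law of $\Phi_v(X)$, with $X$ uniform on $\sfX$.

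By \eqref{eq:d1} and \eqref{eq:f}, every $v'\in V$ satisfies
$$\bigl|\er_{\pi_v}(v')-\tfrac12\Ex[d_X(v,v')]\bigr|\le\Ex[\sigma(X,w(X))]\le\frac1{20n}\sum_{l\ge1}\lambda^{-l}\le\frac1{20}.$$
In particular, $\opt_{\pi_v}\le1/20$. Let $\vartheta(v,v')$ be the fraction of $x\in\sfX$ with $d_x(v,v')<1$. Then
\begin{equation}\label{eq:excess}
\er_{\pi_v}(v')-\opt_{\pi_v}\ge\frac25-\frac{\vartheta(v,v')}2>\frac14\qquad\text{whenever }\vartheta(v,v')<\frac14.
\end{equation}

\medskip\noindent\textit{Step 5: The lower bound.}
Draw $v$ uniformly from $V$. Independently, let $\{\chi_j\}_{j\in\mathbb{Z}}$ be i.i.d.\ uniform letters, and let $\{S_j\}_{j\ge0}$ be the partial sums of i.i.d.\ Bernoulli variables with mean $\tau$, with $S_0=0$. Put $X_j\df\chi_{j-M+1}\cdots\chi_j$. Given $v$, the process $Z_j\df\Phi_v(X_{S_j})$ is the stationary lazy chain. Suppose that an algorithm receives $m\le n/(3\tau)$ observations and returns $\hat v$.

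Let $E$ be the event that $S_{m-1}\le n$, the word $X_n$ is simple, none of $\chi_1,\dots,\chi_n$ is a reset, and at least one of the $60n$ letters $\chi_{n-M+1},\dots,\chi_0$ is a reset. Then
$$\Prob(E^c)\le\frac13+\frac{M^2}{2N}+\frac1{20}+\E^{-3}<\frac13+\frac18.$$
On $E$, the words $w(X_0),\dots,w(X_n)$ are simple and begin at the same reset. So they are prefixes of $w\df w(X_n)$, and the observations depend on $v$ only through $[v]_w$.

Condition on the letters, on $\{S_j\}_{j\ge0}$, on the randomness of the algorithm and on the class $[v]_w$, and suppose that $E$ occurs. Then $\hat v$ is determined, while $v$ is uniform on this class. If $x\in\sfX$ ends in $i$ and $d_x(v,\hat v)<1$, then a route of cost less than $1$ joins $v$ to $\hat v$. This route is light and all its words end in $i$, so $v\in U_i(\hat v)$. By Lemma \ref{LM:sparse}, this has conditional probability at most $1/N$, unless $i$ is one of the at most $M$ letters of $w$.

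The conditional mean of $\vartheta(v,\hat v)$ is therefore at most $(M+1)/N\le1/610$. By \eqref{eq:excess} and Markov's inequality,
$$\Prob\bigl(\er_{\pi_v}(\hat v)\le\opt_{\pi_v}+1/4\bigr)\le\frac13+\frac18+\frac4{610}<\frac12.$$
The same inequality then holds for some fixed $v$. This proves (c). \qed

\subsection*{Proof of Theorem \ref{TM2}}
Let $\PP$ satisfy (A3), and let $G\colon\sfZ^m\to\mathbb{R}$ be $\Lambda$-Lipschitz in each variable. For every initial distribution and every $k\ge1$,
\begin{equation}\label{eq:thin}
\Bigl|\Ex[G(Z_k,Z_{2k},\dots,Z_{mk})]-\int G\,\mathrm{d}\pi^{\otimes m}\Bigr|\le m\Lambda\E^{-\gamma k}.
\end{equation}
To see this, integrate out the variables against $\pi$ one at a time, starting with the last. The resulting functions remain $\Lambda$-Lipschitz in each variable. By the Markov property and \eqref{eq:erg}, each step changes the expectation by at most $\Lambda\E^{-\gamma k}$.

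The failure probability of an algorithm need not be a Lipschitz function of the data, so we first round the data at random, as in \cite{CKR}. Put $r\df\eps/4$ and $\NN\df\NN(r,\sfZ)$, and let $c_1,\dots,c_\NN$ be the centers of a corresponding cover. Choose $R$ uniformly in $[r,2r]$ and, independently, a uniformly random order of the centers. Let $q(z)$ be the first center $c_j$ with $\rho_\ell(z,c_j)\le R$. Then $\rho_\ell(z,q(z))\le\eps/2$, and
\begin{equation}\label{eq:ckr}
\Prob(q(z)\ne q(z'))\le\Lambda\rho(z,z'),\qquad\text{where }\Lambda\df4(1+\ln\NN)/\eps.
\end{equation}
Indeed, number the centers so that $a_j\df\min\{\rho_\ell(z,c_j),\rho_\ell(z',c_j)\}$ is nondecreasing. Let $c_j$ be the first center in the random order with $a_j\le R$. If $q(z)\ne q(z')$, then $a_j\le R<a_j+\rho(z,z')$, and $c_j$ precedes $c_1,\dots,c_{j-1}$. For a fixed $j$, these two events are independent and have probabilities at most $\rho(z,z')/r$ and $1/j$. Summing over $j$ gives \eqref{eq:ckr}.

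Let $\mathcal{A}$ be an algorithm attaining $m=\niid(\eps,\delta)$, and define
$$G(z_1,\dots,z_m)\df\Prob\bigl(\er_\pi(\mathcal{A}(q(z_1),\dots,q(z_m)))>\opt_\pi+2\eps\bigr),$$
where the probability is over $q$ and the randomness of $\mathcal{A}$. By \eqref{eq:ckr}, $G$ is $\Lambda$-Lipschitz in each variable. For fixed $q$, rounding an i.i.d.\ sample from $\pi$ produces an i.i.d.\ sample from $\pi\circ q^{-1}$. The errors of any hypothesis under these two measures differ by at most $\eps/2$. Hence $\int G\,\mathrm{d}\pi^{\otimes m}\le\delta$.

Take $k\df\lceil\gamma^{-1}\ln(m\Lambda/\delta)\rceil$, draw $q$ independently of the chain, and return $\mathcal{A}(q(Z_k),\dots,q(Z_{mk}))$. This uses $mk+1$ observations, and by \eqref{eq:thin} it fails with probability at most $2\delta$. \qed

\subsection*{Proof of Theorem \ref{TM3}}
By Hoeffding's inequality, minimizing the sample error over an $\eps/4$-net of $\HH$ gives $\niid(\eps,1/8)\le\lceil8\eps^{-2}\ln(16\NN)\rceil$. Inserting this inside the logarithm in Theorem \ref{TM2} proves the upper bound.

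For the lower bound, write $\mathsf{R}=\mathsf{R}(\eps,\eta,\NN)$. If $\eta\le1/2$, put $\lambda\df2$ and $\tau\df2\eta$. Otherwise put $\lambda\df\lceil1/(1-\eta)\rceil$ and $\tau\df1$. In both cases,
\begin{equation}\label{eq:par}
\eta\le\tau(1-1/\lambda)\qquad\text{and}\qquad\tau\ln\lambda\le2\gamma.
\end{equation}

Let $n\df\lfloor\ln\ln\NN/(C_0\ln\lambda)\rfloor$. If $n\ge1$, take the problem of Lemma \ref{LM:main} and multiply its losses by $8\eps$. The new problem has $|\sfZ|,|\HH|\le\NN$. It satisfies $\niid(\eps,1/8)\le C$ by Lemma \ref{LM:comp}, and $n_\eta(2\eps,1/4)>n/(3\tau)$ by (c). Thus
\begin{equation}\label{eq:low1}
\mathsf{R}\ge cn/\tau,
\end{equation}
which is also true if $n=0$.

For the term $\ln(1/\eps)$, let $L\df1+\lfloor\ln(1/(18\eps))/\ln\lambda\rfloor$. Take $\sfZ\df\{0,1,2\}^L$ with the suffix metric $\sigma$, and $\HH\df\{1,2\}$. Put $\ell_h(z)\df18\eps$ if the letter $3-h$ occurs in $z$, and $\ell_h(z)\df0$ otherwise. Distinct words are at distance at least $\lambda^{1-L}\ge18\eps$, so (A2) holds. Both covering numbers are at most $4$, and $\niid(\eps,1/8)\le C$ by Hoeffding's inequality.

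For $v\in\{1,2\}$, consider the stationary chain that stays put with probability $1-\tau$, and otherwise deletes the first letter and appends a new one. The new letter is $v$ with probability $1/(8L)$, and $0$ otherwise. By \eqref{eq:par}, this chain satisfies (A3). The hypothesis $v$ has error $0$, and the other one has error at least $18\eps(1-\E^{-1/8})>2\eps$.

A sample of size at most $L/\tau$ involves on average at most $2L$ draws of a letter. So under either chain it consists only of zeros with probability at least $3/4$. Consequently, every algorithm fails with probability at least $3/8$ for one of the two chains, and
\begin{equation}\label{eq:low2}
\mathsf{R}\ge cL/\tau.
\end{equation}
Combining \eqref{eq:low1} and \eqref{eq:low2}, and using $L\ge1$ and $\lambda\ge2$ to absorb the roundings and $\ln18$, we obtain
$$\mathsf{R}\ge\frac c\tau\left(1+\frac{\ln(1/\eps)+\ln\ln\NN}{\ln\lambda}\right).$$
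The assertion follows from $\tau\le1$ and \eqref{eq:par}. \qed

\section{Appendix}

It remains to construct the tower used in \eqref{eq:tower}. We need two classical facts. The first is that $A\df\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose $A^\top$ freely generate a subgroup of $\mathrm{SL}_2(\mathbb{Z})$ \cite{Sanov}. Consequently, so do the conjugates $A^jA^\top A^{-j}$, $j\ge0$. The second is that $\mathrm{lcm}(1,\dots,k)\ge2^k$ for all $k\ge9$ \cite{Nair}.

\begin{lemma}\label{LM:tower}
Let $\lambda,N\ge2$ be integers and $b\df100\lambda$. There is a tower such that $|V_t|\le N^{b^t}$ for all $t\ge0$, and $T(v)$ is a tree for all $t\ge1$ and $v\in V_t$.
\end{lemma}

\begin{proof}
Let $V_0$ be any set with $N$ elements, and suppose that $V_0,\dots,V_{t-1}$ have been constructed. Put $D\df N^{\lambda b^{t-1}}$. Then $D\ge4$, $D\ge\lambda^t$, and $N,|V_{t-1}|\le D^{1/2}$.

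Let $F$ be the free group with generators $e_{y,a}$, where $y\in V_{t-1}$ and $a$ is a letter. Its rank is at most $D$. Given a group $\Gamma$ and a homomorphism $\phi\colon F\to\Gamma$, set $V_t\df V_{t-1}\times\Gamma$, let $p$ be the first projection, and take as blocks of type $a$ the sets
$$Q_{a,g}\df\{(y,g\,\phi(e_{y,a}))\colon y\in V_{t-1}\},\qquad g\in\Gamma.$$
They partition $V_t$, and $p$ maps each of them bijectively onto $V_{t-1}$. Left multiplication by $\Gamma$ preserves this structure. It therefore suffices to find a small $\Gamma$ for which the graphs $T((y,1))$, $y\in V_{t-1}$, are trees.

First take $\Gamma=F$ and $\phi=\mathrm{id}$, allowing $V_t$ to be infinite for the moment. Passing through a block of type $a$, from a point over $y$ to a point over $y'$, multiplies the group coordinate on the right by $e_{y,a}^{-1}e_{y',a}$. Along a cycle, consecutive points have different projections and consecutive blocks have different types. The product of these factors is then a nonempty reduced word, so it cannot equal $1$. Hence there are no cycles, and every $T((y,1))$ is a tree.

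We next bound the size of these trees. Consecutive steps with the same word can be merged, so we need only count light routes with $w_j\ne w_{j+1}$ for all $j$. For these, $\sigma(w_j,w_{j+1})\ge\max\{\lambda^{1-t},\lambda^{-|w_j|}\}$, and so
$$k\le\lambda^{t-1}\qquad\text{and}\qquad\sum_{j=1}^k\lambda^{-|w_j|}\le\frac32.$$
The number of possible sequences of words is thus at most $N^{(t+1)\lambda^{t-1}}\le D$. Given the words and the starting point, the number of routes is
$$\prod_{j=1}^k|V_{t-|w_j|}|\le N^{\sum_jb^{t-|w_j|}}\le N^{\lambda b^{t-1}\sum_j\lambda^{-|w_j|}}\le D^{3/2}.$$
It follows that $|U((y,1))|\le D^5$. Let $S\subseteq F$ be the set of all $g$ that occur in a vertex $(y',g)$ or $Q_{a,g}$ of one of the trees $T((y,1))$. Then $|S|\le|V_{t-1}|(N+1)D^5\le D^7$, and every element of $S$ has word length at most $4\lambda^{t-1}+1\le D^2$.

Embed $F$ in $\mathrm{SL}_2(\mathbb{Z})$ by sending its generators to distinct matrices $A^jA^\top A^{-j}$, $0\le j<D$. Each element of $S$ becomes a product of at most $2D^3$ matrices of maximal absolute row sum $3$. Its entries are therefore at most $9^{D^3}$ in absolute value. For each unordered pair of distinct elements of $S$, choose a nonzero entry of their difference, and let $\Pi$ be the absolute value of the product of these entries. Since $2\cdot9^{D^3}\le2^{4D^3}$, we have
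$$1\le\Pi\le2^{4D^3\cdot D^{14}/2}<2^{D^{18}}\le\mathrm{lcm}(1,\dots,D^{18}).$$
So some integer $q\le D^{18}$ does not divide $\Pi$. The reduction $\phi\colon F\to\Gamma\df\mathrm{SL}_2(\mathbb{Z}/q\mathbb{Z})$ is then injective on $S$.

Define $V_t$ using this $\phi$. The map $(y,g)\mapsto(y,\phi(g))$ commutes with $p$ and sends $Q_{a,g}$ bijectively onto $Q_{a,\phi(g)}$. Hence routes project to routes, and lift to routes, with the same words. Each graph $T((y,1))$ for $\Gamma$ is therefore the image of the corresponding tree for $F$. The map is injective on the vertices of that tree, so the image is a tree. Finally, $|V_t|\le D^{1/2}q^4\le D^{100}=N^{b^t}$.
\end{proof}

\end{document}
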